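# Selecting Instrumental Variables In-Sample without Endogeneity Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing instrumental variables (IVs) by their in-sample strength invalidates weak-identification robust tests, while choosing them at random leaves little power. I show that this trade-off can be escaped, and by how much. A randomised 'plateau' rule selects a few IVs from exponentially many dependent time series. The usual full-sample $S$ test then behaves asymptotically as if these IVs had been fixed in advance, whatever the first stage. In a Gaussian design with an arbitrary distribution of IV strengths, I determine the strongest IV that any first-stage rule can select without bias. When a fraction $k^{-\beta}$ of $k$ IVs have concentration parameter $2r\log k$, the boundary is $r=\beta$.

## 1 Introduction

Single-equation macroeconomic models such as the New Keynesian Phillips Curve (NKPC) offer more valid instrumental variables (IVs) than there are observations. Applied work typically lists a handful of them and inverts a weak-identification robust test, such as the $S$ test of Stock and Wright (2000). The critical values treat the list as given.

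Dovì (2021) documents what happens when the list comes from the data (see also Hansen and Kozbur, 2014). In his NKPC simulations, a nominal 10% test rejects the truth about 40% of the time after 'crude thresholding', which keeps the IVs most correlated with the regressors. After the LASSO, the figure is about 20%. Random selection avoids this endogeneity bias but has no power. This raises a question that appears not to have been asked. Must a selection rule ignore the data to leave the usual test valid? If not, how strong an IV can it find?

Existing remedies change the test, the sample, or the assumptions. Sup Score tests keep all the IVs and pay for their multiplicity in the critical value (Dovì, 2021; Ding, Yang and Guo, 2026). Sample splitting withholds observations from the test (Mikusheva, 2021). Conditional methods adjust critical values for the selection event (Bi, Kang and Taylor, 2020; Andrews, Kitagawa and McCloskey, 2024; Bakshi et al., 2026). Uncorrected post-LASSO inference requires an approximately sparse and sufficiently strong first stage (Belloni et al., 2012).

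The closest work concerns stable selection. Zrnic and Jordan (2023) show that noisy selection requires only a small correction. However, their guarantee for finding the best of $k$ Gaussian statistics with a vanishing correction needs a lead of larger order than $(\log k)^{3/2}$, whereas noise reaches only $\sqrt{2\log k}$. In differential privacy, Chaudhuri, Hsu and Song (2014) scan a ranking for a gap and then draw from the items above it (see also Zhu and Wang, 2022). I borrow this two-step structure. Their guarantee needs a gap of order $\log n$ at rank $n$. For the different purpose pursued here, order $\log\log n$ suffices.

This paper contributes, first, a selection rule after which no correction is needed. Conditionally on the IVs selected, their sample moments have the usual normal limit. This holds for dependent data and exponentially many candidates, with no condition on first-stage strength or sparsity, or on how first-stage and structural errors covary.

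Second, I characterise what unbiased selection can achieve. Say that the ranking of first-stage statistics has a *plateau* at rank $n$ if the $2n$-th statistic lies far below the $n$-th. The number of IVs passing a threshold then changes little as the threshold is lowered. In a Gaussian design with any symmetric distribution of strengths, unbiased rules can reach the highest plateau and can go no further.

Third, I derive the resulting phase boundary for sparse first stages. The proposed rule attains it without knowing the sparsity or the strength. Below it lies a region in which relevant IVs can be found, but selecting them makes the $S$ test reject the truth.

**Notation.** I write $x_+=\max(x,0)$, $\|\cdot\|_3$ for the $L^3$ norm, $\phi$ for the standard normal density, $\mathcal L$ for a law, and $d_{BL}$ for the bounded Lipschitz distance. Constants implicit in $\lesssim$ do not depend on the sample size, the number of IVs, or their strength. The statement $a\le b+O_p(c)$ means $(a-b)_+=O_p(c)$.

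**Organisation of the paper.** Section 2 sets out the model. Section 3 presents the rule and its properties. Section 4 establishes the limits to unbiased selection, and Section 5 closes. Proofs are in the appendices.

## 2 Model

Consider
$$
y_t=Y_t'\theta+\varepsilon_t,\qquad \mathbb E[Z_t\varepsilon_t]=0,\qquad t=1,\dots,T,
$$
where $Z_t$ contains $k$ candidate IVs, and exogenous covariates have been partialled out in population. In the NKPC, $y_t$ is inflation, and $Y_t$ contains the forcing variable and next period's inflation. A fixed number $k_s$ of IVs is to be selected.

Selection uses $K\ge2$ first-stage statistics, each attached to one IV:
$$
X_h=\Big|\mu_h+T^{-1/2}\sum_{t=1}^T\xi_{th}\Big|+e_h,\qquad \mathbb E[\xi_{th}]=0,\qquad h=1,\dots,K. \tag{1}
$$
Here $e_h$ is a remainder and $|\mu_h|$ is the population *strength*. The leading case has one statistic for each pair of an IV and a regressor, equal to $\sqrt T$ times their absolute sample correlation.

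For a $k_s$-tuple $A$ of statistics attached to distinct IVs, let $Z_{tA}$ collect those IVs. With $\varepsilon_{0t}=y_t-Y_t'\theta_0$, the statistic for $H_0:\theta=\theta_0$ is
$$
S_A(\theta_0)=T\,\bar g_A'\hat\Sigma_A^{-1}\bar g_A,\qquad \bar g_A=T^{-1}\sum_{t}Z_{tA}\varepsilon_{0t},
$$
where $\hat\Sigma_A$ estimates $\operatorname{Var}(\sqrt T\bar g_A)$. The aim is one selection $\hat A$, the same for every $\theta_0$, after which $\chi^2_{k_s}$ critical values remain correct.

## 3 Methodology

### 3.1 Plateau Selection

IVs are drawn in $k_s$ rounds. Each round uses a nonempty list of $K'\le K$ statistics. The list is determined by the earlier draws and omits the IVs already drawn. For the NKPC, the rounds could alternate between the two regressors.

Fix a width $L\ge2$, and put
$$
B=\log(2K),\qquad \psi(z)=\frac1{1+e^{-Bz}},\qquad \Psi(z)=\int_0^L\psi(z+s)\,ds.
$$
Thus $\psi$ is a smooth step, and $\Psi$ is a smooth ramp rising over $[-L,0]$. A round proceeds as follows.

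1. For $n\le K'$, let $q_n$ solve $\sum_h\psi(X_h-q_n)=n-\frac12$, where the sum is over the list. Set $q_n=-\infty$ for $n>K'$.
2. For $i=1,2,\dots$, let $n_i=2^{i-1}$ and $D_i=q_{n_i}-q_{4n_i}$. On reaching step $i$, stop with probability
$$a_i=\min\{1,\;c_i(e^{D_i/L-1}-1)_+\}.$$
3. Having stopped at $i$, draw $h$ from the list with probability proportional to $\Psi(X_h-q_{n_i})$.

The $q_n$ are smoothed order statistics, and the scan stops at the latest when $4n_i>K'$. The default weights are $c_i=i^{-2}$. All results allow any deterministic $c_i\in[i^{-2},1]$ with $\sum_ic_i\le8$.

To see the idea, suppose that the statistics are Gaussian. By Stein's lemma, the bias of the selected moment is a sum of covariances multiplied by derivatives of the selection probabilities. A sharp cut-off makes these derivatives large. On a plateau, the cut-off can be spread over a width $L$ without admitting many more IVs, and the derivatives then sum to $O(1/L)$, however large $K$ is.

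### 3.2 Post-Selection Inference for Dependent Data

For each $A$, let $g_{tA}$ be a mean-zero vector of fixed dimension. It may contain the moment conditions of the IVs in $A$, their centred first-stage moments, or both. Put $G_A=T^{-1/2}\sum_tg_{tA}$ and $\Sigma_A=\operatorname{Var}(G_A)$. All distributions may change with $T$.

**Assumption 1.**

i. Each $\xi_{th}$ and each coordinate of each $g_{tA}$ has the form $w_t=f(\dots,u_{t-1},u_t)$, for a common i.i.d. sequence $\{u_t\}$.

ii. There are constants $C_0$ and $\varrho<1$ such that each of these series satisfies $\|w_t\|_3\le C_0$ and $\|w_t-w_t^*\|_3\le C_0\varrho^t$ for $t\ge0$. Here $w_t^*$ replaces $\{u_s:s\le0\}$ by independent copies.

iii. $\log K=o(\sqrt T)$ and $\max_{t,h}|\xi_{th}|=o_p(\sqrt T/\log^2(KT))$.

iv. $\max_h|e_h|=O_p(1)$.

Parts i and ii impose geometric moment contraction of the type used by Dovì (2021). Part iii limits the dimension. Part iv does not require the linearisation error to vanish. Nothing is assumed about $\mu$ or about the covariance between $\xi$ and $g$. The latter matters for the NKPC, where a lead of inflation is a regressor, so that the first stage of one lag of an IV is the reduced form of the next lag.

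**Example 1.** Suppose that the coordinates of $(Z_t,Y_t,\varepsilon_t)$ are uniformly bounded, satisfy parts i and ii, and have variances bounded away from zero. Let $\log k=o(T^{1/4})$. Then Assumption 1 holds for $\sqrt T$ times the absolute sample correlations, with $g_{tA}=Z_{tA}\varepsilon_t$.

*Proof.* See Appendix A.

The first result says that the selection step can be ignored.

**Theorem 1.** Let Assumption 1 hold, and let $L\to\infty$ at any rate. Then plateau selection satisfies
$$
\sum_A\mathbb P(\hat A=A)\;d_{BL}\big(\mathcal L(G_A\mid\hat A=A),\,\mathcal N[0,\Sigma_A]\big)\to0.
$$

**Corollary 1.** Let the conditions of Theorem 1 hold for $g_{tA}=Z_{tA}\varepsilon_{0t}-\mathbb E[Z_{tA}\varepsilon_{0t}]$. Suppose that the eigenvalues of the $\Sigma_A$ are bounded away from zero, and that $\hat\Sigma_{\hat A}-\Sigma_{\hat A}\to_p0$. If $c_\alpha$ is the $1-\alpha$ quantile of $\chi^2_{k_s}$, then
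$$
\mathbb P\big(S_{\hat A}(\theta_0)>c_\alpha\big)=\sum_A\mathbb P(\hat A=A)\,\mathbb P\big(\chi^2_{k_s}(\delta_A)>c_\alpha\big)+o(1),
$$
with noncentrality $\delta_A=T\,\mathbb E[\bar g_A]'\Sigma_A^{-1}\mathbb E[\bar g_A]$. In particular, the rejection probability tends to $\alpha$ under $H_0$.

*Proof.* See Appendix B.

Both size and power are therefore those of a full-sample test with prespecified IVs. The condition on $\hat\Sigma_{\hat A}$ holds whenever the covariance estimator is entrywise uniformly consistent. Since Theorem 1 covers every sequence of vectors $\mu$, it holds uniformly over first stages.

Random selection shares these properties. What distinguishes plateau selection is the strength of the IVs that it finds. Order the current list as $X_{(1)}\ge X_{(2)}\ge\cdots$, with $X_{(n)}=-\infty$ for $n>K'$. For a width $w$, which may depend on $n$, the height of the highest plateau is
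$$
H(w)=\max\{X_{(n)}:n\le K',\ X_{(n)}-X_{(2n)}\ge w(n)\}. \tag{2}
$$

**Theorem 2.** Let $\ell(n)=2+2\log\log_2(4n)$. Under the conditions of Theorem 1, the statistic $\hat h$ drawn in each round satisfies
$$
|\mu_{\hat h}|\ge H(L\ell)-L-O_p(1).
$$

*Proof.* See Appendix C.

## 4 Limits to In-Sample Selection

I now compare plateau selection with all other first-stage rules, in a design with one regressor and $K=k\to\infty$. Let $\mu_1,\dots,\mu_k$ be i.i.d. from a symmetric distribution $\Pi$, which may change arbitrarily with $k$. Symmetry reflects that the sign of an IV is a convention. Independently, let $(V_j,U_j)$ be i.i.d. standard bivariate normal with fixed correlation $\rho\ne0$.

The signed first-stage statistic of IV $j$ is $t_j=\mu_j+V_j$, and $X_j=|t_j|$. Its standardised moment at the true $\theta$ is $U_j$, so that $S_A=\sum_{j\in A}U_j^2$. Given $\mu$, this is a case of Assumption 1 with $T=k$ i.i.d. Gaussian observations.

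A *first-stage rule* is any randomised function of $(t_1,\dots,t_k)$. It may use knowledge of $\Pi$ and $\rho$. Call a selected index $\hat\jmath$ *unbiased* if
$$
\mathbb E\,d_{BL}\big(\mathcal L(U_{\hat\jmath}\mid\mu_{\hat\jmath}),\mathcal N[0,1]\big)\to0.
$$
Plateau selection is unbiased by Theorem 1 and the convexity of $d_{BL}$.

**Theorem 3.** Consider any sequence of distributions $\Pi$.

i. For every unbiased first-stage rule there is a sequence $\bar w_k\to\infty$ such that, whenever $1\le w_k\le\bar w_k$,
$$|\mu_{\hat\jmath}|\le H(w_k)+O_p(w_k).$$

ii. For every $w_k\to\infty$, plateau selection with $L=\sqrt{w_k}$ and weights $c_i$ chosen using $\Pi$ satisfies
$$|\mu_{\hat\jmath}|\ge H(w_k)-O_p(\sqrt{w_k}).$$

*Proof.* See Appendix D.

Every unbiased rule is thus matched by a plateau rule, up to a margin that diverges as slowly as desired. Knowledge of $\Pi$ in part ii only removes the factor $\ell(n)$ from Theorem 2. It plays no role in validity.

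Tweedie's formula (Efron, 2011) gives the intuition for part i. The expected noise in a statistic equals minus the slope of the log density of all the statistics at its value. An IV is therefore lucky if it stands just above a much larger crowd.

For an explicit boundary, let each IV be relevant with probability $k^{-\beta}$, where $0<\beta<1$. Relevant IVs have $\mu_j=\pm\sqrt{2r\log k}$ with $r>0$, and the others have $\mu_j=0$.

**Theorem 4.** Suppose that $k_s$ IVs are selected in this design.

i. If $r>\beta$, plateau selection with default weights and $L=(\log k)^{1/4}$ selects only relevant IVs with probability tending to one, and $S_{\hat A}\to_d\chi^2_{k_s}$.

ii. If $r<\beta$, then for every first-stage rule and every constant $c$,
$$\mathbb P(\hat A\text{ contains a relevant IV and }S_{\hat A}\le c)\to0.$$

iii. Crude thresholding selects only relevant IVs with probability tending to one if $r>(1-\sqrt{1-\beta})^2$. For every $r$, it yields $S_{\hat A}\to_p\infty$.

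*Proof.* See Appendix E.

Part ii does not require unbiasedness. When $r<\beta$, any rule that keeps the asymptotic size at most $\alpha$ selects a relevant IV with probability at most $\alpha+o(1)$. Hence, for $(1-\sqrt{1-\beta})^2<r<\beta$, relevant IVs can be identified but cannot be used in the uncorrected test.

Both curves are known from other problems: the lower from detection by the maximum (Donoho and Jin, 2004), and the upper from almost full support recovery (Genovese et al., 2012). The new finding is that the upper curve also governs uncorrected inference, and is attained by a rule that stays valid under every first stage.

Simply softening crude thresholding does not achieve part i. For bounded $b\ge0$, weights $e^{bX_j}$ all lie between $1$ and $k^{o_p(1)}$, so sampling with them selects an irrelevant IV for every $r$.

## 5 Conclusion

IVs can be chosen by their in-sample strength and then used in the ordinary full-sample $S$ test. What limits such a choice is the shape of the ranking of first-stage statistics: an IV can be selected without bias only from the height of a plateau or below.

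The results are asymptotic, and I have not calibrated $L$ for samples of the size used in NKPC studies. The converse results concern independent Gaussian statistics and rules that use only the first stage. I also leave open whether the factor $\log\log n$ can be removed without knowledge of $\Pi$.

## References

Andrews, I., T. Kitagawa and A. McCloskey (2024). Inference on winners. *Quarterly Journal of Economics* 139.

Bakshi, S., L. Gao, Z. Gao and S. Panigrahi (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

Belloni, A., D. Chen, V. Chernozhukov and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80.

Bi, N., H. Kang and J. Taylor (2020). Inferring treatment effects after testing instrument strength in linear models. arXiv:2003.06723.

Chaudhuri, K., D. Hsu and S. Song (2014). The large margin mechanism for differentially private maximization. arXiv:1409.2177.

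Ding, J., K. Yang and X. Guo (2026). Unified bootstrap inference with high-dimensional weak instruments in time series. arXiv:2612.36553.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Dovì, M.-S. (2021). Inference on the New Keynesian Phillips Curve with very many instrumental variables. arXiv:2101.09543.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association* 106.

Genovese, C., J. Jin, L. Wasserman and Z. Yao (2012). A comparison of the lasso and marginal regression. *Journal of Machine Learning Research* 13.

Hansen, C. and D. Kozbur (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. *Journal of Econometrics* 182.

Mikusheva, A. (2021). Many weak instruments in time series econometrics. Working paper, MIT.

Shorack, G. and J. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley.

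Stock, J. and J. Wright (2000). GMM with weak identification. *Econometrica* 68.

Tikhomirov, A. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *PNAS* 102.

Zhang, T., H. Lee and J. Lei (2024). Winners with confidence: discrete argmin inference with an application to model selection. arXiv:2408.02060.

Zhu, Y. and Y.-X. Wang (2022). Adaptive private-k-selection with adaptive k and application to multi-label PATE. arXiv:2203.16100.

Zrnic, T. and M. Jordan (2023). Post-selection inference via algorithmic stability. *Annals of Statistics* 51.

## A Proof of Example 1

Products of bounded series inherit parts i and ii. Replace each relevant series or product $w_t$ by $\mathbb E[w_t\mid u_{t-m+1},\dots,u_t]$, with $m$ a large multiple of $\log(KT)$. By part ii, this changes all sample means by $o_p(T^{-1})$, uniformly.

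The new terms are independent within each residue class modulo $m$. Hoeffding's inequality and a union bound then show that all sample moments entering the correlations are within $O_p(\log(KT)/\sqrt T)$ of their expectations.

A second-order Taylor expansion gives (1), with $\xi_{th}$ a bounded linear combination of centred series and products, and with $\max_h|e_h|=O_p(\log^2(KT)/\sqrt T)=o_p(1)$. Parts iii and iv follow. ∎

## B Proof of Theorem 1 and Corollary 1

Let $p_A(x)$ be the probability of selecting $A$ when the statistics equal $x\in\mathbb R^K$. On the cube $\{x':\|x'-x\|_\infty\le1/B\}$, let $\bar p_A(x)$ be the supremum of $p_A$, and let $M_{Ah}(x)$ be its Lipschitz constant in coordinate $h$.

**Lemma 1.** For all $x$, with constants depending only on $k_s$,
$$
\sum_A\bar p_A(x)\lesssim1,\qquad\sum_{A,h}M_{Ah}(x)\lesssim1/L.
$$

*Proof.* Consider one round. Suprema are over the cube, and are essential suprema for derivatives.

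*Smoothed order statistics.* Implicit differentiation gives
$$
\partial_hq_n=\omega_{nh}:=\frac{\psi'(x_h-q_n)}{\sum_j\psi'(x_j-q_n)},\qquad\sum_h\omega_{nh}=1.
$$
So $q_n$ moves by at most $1/B$ from its value at the centre of the cube, and $x_h-q_n$ by at most $2/B$. The logarithms of $\psi$ and $\psi'$ are $B$-Lipschitz, and hence so are those of $\Psi$ and $\Psi'$. It follows that $\omega_{nh}$ and
$$
z_{ij}=\frac{\Psi(x_j-q_{n_i})}{\sum_h\Psi(x_h-q_{n_i})},\qquad
\gamma_{ij}=\frac{\Psi'(x_j-q_{n_i})}{\sum_h\Psi(x_h-q_{n_i})},\qquad
\Gamma_i=\sum_j\gamma_{ij}
$$
vary by at most absolute constant factors on the cube. In particular, $\sum_j\sup z_{ij}\lesssim1$.

*The draw.* Let $N(u)=\sum_h\psi(x_h-u)$. The denominator of $\gamma_{ij}$ is $\int_0^LN(q_{n_i}-s)\,ds\ge Ln_i/2$. The numerators sum to $N(q_{n_i}-L)-N(q_{n_i})$, which is at most $4n_i$ if $D_i\ge L$. Thus $\Gamma_i\le8/L$ wherever $a_i>0$. Moreover,
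$$
|\partial_hz_{ij}|\le\gamma_{ij}(1\{j=h\}+\omega_{n_ih})+z_{ij}(\gamma_{ih}+\Gamma_i\omega_{n_ih}),
$$
and the right side sums over $j,h$ to $4\Gamma_i$. Unless $a_i$ vanishes on the whole cube, comparison with a point where $a_i>0$ gives
$$
\sum_{j,h}\sup|\partial_hz_{ij}|\lesssim1/L. \tag{B.1}
$$

*The scan.* Put $b_i=a_i+c_i$. Its logarithm is $(1/L)$-Lipschitz in $D_i$. So $b_i$ stays within a factor $e$ of $b_i(x)$, and $\sum_h\sup|\partial_ha_i|\lesssim b_i(x)/L$.

Let $s_i=\sum_{l\le i}b_l(x)$. On the cube, the product $\prod_{l<i}(1-a_l)$, even with one factor omitted, is at most $\exp(2-\sum_{l\le i}a_l)\le\exp(10-s_i/e)$. The stopping probability $\varpi_i=a_i\prod_{l<i}(1-a_l)$ therefore satisfies
$$
\sup\varpi_i+L\sum_h\sup|\partial_h\varpi_i|\lesssim b_i(x)(1+s_i)e^{-s_i/e}\lesssim(s_i-s_{i-1})e^{-s_i/3}.
$$
The last expression sums over $i$ to at most $3$.

The round selects $j$ with probability $\sum_i\varpi_iz_{ij}$, and steps with $a_i$ identically zero on the cube contribute nothing. The product rule and (B.1) prove the lemma for one round. In general, $p_A$ is a product of $k_s$ such probabilities. Apply the product rule again, and sum over the draws from last to first. ∎

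*Proof of Theorem 1.* I use the characteristic function method of Tikhomirov (1980) and the coupling of Wu (2005). For a related use of stable weights to obtain normality with independent data, see Zhang, Lee and Lei (2024).

Fix a vector $v$. It suffices to prove
$$
\sum_A\Big|\mathbb E[p_A(X)e^{\mathrm iv'G_A}]-\mathbb E[p_A(X)]e^{-v'\Sigma_Av/2}\Big|\to0. \tag{B.2}
$$
Indeed, integrating (B.2) against $e^{-|v|^2}$ gives the theorem for a weighted $L^1$ distance between characteristic functions. That distance metrises weak convergence. Since the $\Sigma_A$ are uniformly bounded, the normal laws lie in a compact set, and the conclusion transfers to $d_{BL}$.

*Step 1: finite dependence.* Let $m=\lceil C_1\log(KT)\rceil$ with $C_1$ large, so that $m=o(\sqrt T)$. Drop $e_h$, and clip each $\xi_{th}$ at $\pm\sqrt T/(8mB)$. Then replace the clipped $\xi_{th}$, and $g_{tA}$, by their conditional expectations given $u_{t-m+1},\dots,u_t$.

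By Assumption 1.iii, clipping is inactive with probability tending to one. It also preserves the bounds in part ii. Conditioning changes each term by $O(\varrho^m)$ in $L^3$, and there are $O(TK^{k_s})$ terms. Hence $X$ changes by $O_p(1)$ in the maximum norm, while $G_A$ and $\Sigma_A$ change by $o_p(1)$ and $o(1)$ uniformly in $A$.

Applying Lemma 1 along a line segment gives $\sum_A|p_A(x)-p_A(x')|\lesssim\|x-x'\|_\infty/L$. As $L\to\infty$, it is enough to prove (B.2) for the modified variables, for which I keep the same notation.

*Step 2: local perturbations.* Write $W=v'G_A$ and $p=p_A(X)$. Fix $s\in\{2-m,\dots,T\}$, and use three superscripts:

- $s$ means that $u_s$ is replaced by an independent copy $u_s'$;
- $\circ$ means that the terms with $|t-s|<2m$ are deleted from all sums;
- $\dagger$ means that the terms with $|t-s|<4m$ are deleted.

The martingale differences $d_s=\mathbb E[W-W^s\mid u_l,\ l\le s]$ satisfy $W=\sum_sd_s$ and $\sum_s\mathbb Ed_s^2=v'\Sigma_Av$. Define
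$$
\Delta_h=T^{-1/2}\sum_t|\xi_{th}-\xi_{th}^s|,\qquad\Delta_h^\circ=T^{-1/2}\sum_{|t-s|<2m}|\xi_{th}|.
$$
Replacing $u_s$ changes a term dated $t\ge s$ by $O(\varrho^{t-s})$ in $L^3$. Consequently,
$$
\|d_s\|_3,\ \|W-W^s\|_3,\ \|\Delta_h\|_3\lesssim T^{-1/2},\qquad
\|W-W^\circ\|_3,\ \|W^s-W^\circ\|_3,\ \|\Delta^\circ_h\|_3\lesssim mT^{-1/2}. \tag{B.3}
$$
These six variables depend only on $u_s'$ and $\{u_l:|l-s|<3m\}$, so they are jointly independent of $X^\dagger$. Similarly, $(d_s,W-W^s)$ is independent of $(X^\circ,W^\circ)$.

Because of the clipping, $X$, $X^s$ and $X^\circ$ all lie in the cube centred at $X^\dagger$. Thus
$$
p\le\bar p_A(X^\dagger),\qquad|p-p^s|\le\sum_hM_{Ah}(X^\dagger)\Delta_h,\qquad|p-p^\circ|\le\sum_hM_{Ah}(X^\dagger)\Delta_h^\circ. \tag{B.4}
$$

*Step 3: a differential equation.* For $\tau\in[0,1]$, let $f_A(\tau)=\mathbb E[pe^{\mathrm i\tau W}]$. Integrating $d_s$ over $u_s$ gives zero, so $\mathbb E[d_sp^se^{\mathrm i\tau W^s}]=0$. Hence
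$$
f_A'(\tau)=\mathrm i\sum_s\mathbb E\big[d_s(p-p^s)e^{\mathrm i\tau W^s}\big]+\mathrm i\sum_s\mathbb E\big[d_s\,p\,(e^{\mathrm i\tau W}-e^{\mathrm i\tau W^s})\big].
$$
By (B.3), (B.4), independence and Lemma 1, the first sum contributes $O(1/L)$ after taking absolute values and summing over $A$.

In the second sum, replace $p(e^{\mathrm i\tau W}-e^{\mathrm i\tau W^s})$ by $\mathrm i\tau(W-W^s)p^\circ e^{\mathrm i\tau W^\circ}$. The error is at most
$$
|W-W^s|\,\big\{|p-p^\circ|+p\,|W-W^\circ|+p\,|W^s-W^\circ|\big\}.
$$
Multiply by $|d_s|$, and use (B.4), independence and Hölder's inequality. The total expected error over $s$ and $A$ is $O(m/\sqrt T)$.

By the second independence statement in Step 2, what remains is
$$
-\tau\sum_s\mathbb E[d_s^2]\;\mathbb E[p^\circ e^{\mathrm i\tau W^\circ}].
$$
The same bounds give $\sum_A|\mathbb E[p^\circ e^{\mathrm i\tau W^\circ}]-f_A(\tau)|\lesssim m/\sqrt T$ for each $s$. Since $\mathbb Ed_s^2\lesssim1/T$, uniformly in $\tau$,
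$$
\sum_A\big|f_A'(\tau)+\tau\,v'\Sigma_Av\,f_A(\tau)\big|\lesssim\frac1L+\frac m{\sqrt T}.
$$
Integrating the derivative of $e^{(\tau^2-1)v'\Sigma_Av/2}f_A(\tau)$ over $[0,1]$ yields (B.2). ∎

*Proof of Corollary 1.* Weak convergence to a nondegenerate normal law is uniform over convex sets. Theorem 1 therefore gives the claim with $\Sigma_{\hat A}$ in place of $\hat\Sigma_{\hat A}$, for every critical value. Using the estimator multiplies the statistic by $1+o_p(1)$. This is immaterial because the noncentral $\chi^2_{k_s}$ distribution functions are equicontinuous at $c_\alpha$. ∎

## C Proof of Theorem 2

Since $\psi(-1)=1-\psi(1)\le1/(2K)$,
$$
N(X_{(n)}+1)\le n-\tfrac12\le N(X_{(n)}-1).
$$
Thus $|q_n-X_{(n)}|\le1$ for $n\le K'$.

Let $n$ attain $H(L\ell)$, and choose $i$ with $n_i\le n<2n_i$. If the scan reaches $i$, then
$$
D_i\ge X_{(n)}-X_{(2n)}-2\ge L(\ell(n)-1)\ge L\big(1+\log(1+i^2)\big),
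$$
so $a_i=1$. The scan therefore stops at a level $q\ge H(L\ell)-1$.

The total weight in the draw is at least $L/2$. Each statistic below $q-L-1$ has weight at most $\int_{-\infty}^{-1}e^{Bs}ds=1/(2KB)$. Hence $X_{\hat h}\ge H(L\ell)-L-2$ with conditional probability at least $1-1/L$.

Finally, apply Theorem 1 with $g_{tA}=(\xi_{th})_{h\in A}$. Together with Assumption 1.iv, it gives $X_{\hat h}-|\mu_{\hat h}|=O_p(1)$. ∎

## D Proof of Theorem 3

**Part i.** Let $\kappa(x)=\sum_j\mathbb P(\hat\jmath=j\mid t_j=x)$. By independence across IVs, $(\mu_{\hat\jmath},t_{\hat\jmath})$ has law $\Pi(dm)\,\phi(x-m)\kappa(x)\,dx$. Its first marginal is
$$
\lambda(dm)=W(m)\Pi(dm),\qquad W(m)=\int\kappa(x)\phi(x-m)\,dx.
$$
Call the second marginal $\nu$, and let $F(u)=\mathbb P(t_1\ge u)$.

*Step 1: unbiased rules are locally flat.* The variable $U_{\hat\jmath}$ equals $\rho V_{\hat\jmath}$ plus an independent $\mathcal N[0,1-\rho^2]$ variable. Dividing characteristic functions shows that $\mathcal L(V_{\hat\jmath}\mid\mu_{\hat\jmath})$ also converges weakly in probability to $\mathcal N[0,1]$. In particular, $V_{\hat\jmath}=O_p(1)$.

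For an integer $R\ge1$, call $m$ *$R$-regular* if
$$
\int_{m+n}^{m+n+1}\kappa(x)\,dx\ge W(m)/2\quad\text{for all integers }|n|\le R+1.
$$
Given $\mu_{\hat\jmath}=m$, the density of $V_{\hat\jmath}$ is $\kappa(m+v)\phi(v)/W(m)$. Integrate it against Lipschitz functions $0\le f_n\le1_{[n,n+1]}/\phi$ with $\int f_n\phi\ge3/4$. This shows that $\mu_{\hat\jmath}$ is $R$-regular with probability tending to one, for each fixed $R$. The same then holds for some sequence $R_k\to\infty$. Set $\bar w_k=\sqrt{R_k}$.

*Step 2: flatness forces a population plateau.* Let $m$ be $R$-regular. Every $m'$ with $|m'-m|\le R$ lies in one of the unit intervals above, so
$$
W(m')\ge\phi(1)W(m)/2. \tag{D.1}
$$

Next, take any real $m'$ and any unit interval $I$. The supremum of $\phi(\cdot-m')$ on $I$ is at most $e^2$ times its infimum on $I$ or on an adjacent unit interval. To see this, use $I$ itself if it is within distance one of $m'$, and its neighbour towards $m'$ otherwise. Sum over the unit intervals of $[m-R,m]$, use regularity, and integrate against $\Pi(dm')$. This gives
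$$
W(m)\{F(m-R)-F(m)\}\le6e^2\,\nu[m-R-1,m+1]. \tag{D.2}
$$

Fix $\Lambda>1$, and call an $R$-regular $m$ *bad* if $F(m-R)>(1+\Lambda)F(m)$. Since $F(m)\ge\Pi[m,\infty)/2$, (D.2) implies that every bad $m$ satisfies
$$
W(m)\,\Pi[m,\infty)\lesssim\Lambda^{-1}\nu[m-R-1,m+1].
$$

Partition the line into intervals $I$ of length $R$, and let $I^+$ extend $I$ by $R+1$ on each side. If $m_0\in I$ is bad, then (D.1) gives $W(m)\lesssim W(m_0)$ for every bad $m\in I$. Hence
$$
\lambda\{m\in I:m\ge m_0,\ m\text{ bad}\}\lesssim W(m_0)\Pi[m_0,\infty)\lesssim\nu(I^+)/\Lambda.
$$
Let $m_0$ decrease to the infimum of the bad points in $I$, and sum over $I$. The $I^+$ have bounded overlap, so the bad set has $\lambda$-measure $O(1/\Lambda)$, with an absolute constant.

The same argument applies after reversing all signs. Let $\bar F(u)=\mathbb P(X_1\ge u)=\min\{1,2F(u)\}$ and $\hat m=|\mu_{\hat\jmath}|$. Uniformly in $R\le R_k$,
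$$
\mathbb P\big(\bar F(\hat m-R)>(1+\Lambda)\bar F(\hat m)\big)\lesssim1/\Lambda+o(1). \tag{D.3}
$$

*Step 3: the plateau appears in the sample.* Let $\hat N(u)=\#\{j:X_j\ge u\}$. For an i.i.d. sample from a continuous law, both
$$
\sup_u\frac{\hat N(u)}{k\bar F(u)}\qquad\text{and}\qquad\sup_{u\le X_{(1)}}\frac{k\bar F(u)}{\hat N(u)}
$$
are $O_p(1)$, with distributions that do not depend on that law (Shorack and Wellner, 1986, Chapter 10).

Given $\eta>0$, choose $\Lambda$ large, and then a large integer $J$ with $2^J>\Lambda^2(1+\Lambda)$. Put $R=2J\lceil w_k\rceil$, which is eventually below $R_k$. With probability at least $1-\eta$ for large $k$, both suprema are at most $\Lambda$, $|V_{\hat\jmath}|\le R/2$, and the event in (D.3) fails. Then $n:=\hat N(\hat m-R/2)\ge1$, and
$$
\hat N(\hat m-R)\le\Lambda(1+\Lambda)k\bar F(\hat m)\le\Lambda^2(1+\Lambda)n<2^Jn.
$$

So $X_{(n)}\ge\hat m-R/2$ and $X_{(2^Jn)}<\hat m-R$. One of the $J$ doublings between these ranks has a drop of at least $w_k$. The first such doubling starts at a height of at least $\hat m-R/2-Jw_k\ge\hat m-R$. Thus $\hat m\le H(w_k)+4Jw_k$, which proves part i.

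**Part ii.** Write $w=w_k$, and let $\hat n$ be the smallest rank attaining $H(w)$. Choose $n_0\to\infty$ with $n_0<k$ and $\ell(n_0)\le\sqrt w$. On the event $\hat n\le n_0$, Theorem 2 gives the claim for any admissible weights.

For the other case, define $Q(z)\ge0$ by $k\bar F(Q(z))=z$ for $z\le k$, and set $Q(z)=-\infty$ for $z>k$. Binomial Chernoff bounds show that, with probability tending to one,
$$
Q(2n)\le X_{(n)}\le Q(n/2)\quad\text{for all }n\ge n_0/8.
$$
Let $n^*$ be the smallest integer in $(n_0,k]$ with $Q(n^*/2)-Q(4n^*)\ge w$. Let $n'$ be the power of two in $(n^*/8,n^*/4]$. Both are deterministic. Set $c_i=1$ at the six steps with $n_i\in\{n',2n',\dots,32n'\}$, and $c_i=i^{-2}$ elsewhere.

If $\hat n>n_0$, the displayed bounds imply $n^*\le\hat n$, so that $X_{(n')}\ge H(w)$. They also imply $X_{(n')}-X_{(64n')}\ge w\ge18L$ for large $k$. One of the six doublings therefore has a drop of at least $3L$, and the first such doubling starts at a height of at least $H(w)-18L$. At that step $D_i\ge3L-2\ge L(1+\log2)$, so $a_i=1$. The argument of Appendix C now gives $|\mu_{\hat\jmath}|\ge H(w)-19L-O_p(1)$. ∎

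## E Proof of Theorem 4

Let $\mu^*=\sqrt{2r\log k}$. The number of relevant IVs is $s=k^{1-\beta}(1+o_p(1))$.

**Part i.** With probability tending to one, at least $3s/4$ relevant statistics exceed $\mu^*-1$. The expected number of irrelevant statistics above $\sqrt{2\beta\log k}$ is $o(k^{1-\beta})$. Hence, in every round, $n=\lceil2s/3\rceil$ satisfies
$$
X_{(n)}\ge\mu^*-1,\qquad X_{(2n)}\le\sqrt{2\beta\log k}
$$
with probability tending to one. The drop is at least a constant multiple of $\sqrt{\log k}$, and so exceeds $L\ell(n)$. By Theorem 2, every IV drawn has strength at least $\mu^*-L-O_p(1)$, and is therefore relevant. Theorem 1 gives the limit of $S_{\hat A}$.

**Part ii.** Let $b=(\log k)^{1/4}$. Given all the first-stage statistics and the rule's randomisation, the odds that IV $j$ is relevant are
$$
\frac{k^{-\beta}}{1-k^{-\beta}}\cosh(\mu^*t_j)\,e^{-(\mu^*)^2/2}.
$$
For $|t_j|\le\mu^*+b$ and large $k$, these odds are at most $2k^{r-\beta}e^{\mu^*b}\to0$. Since only $k_s$ IVs are selected, every relevant IV among them has $|V_j|>b$, except on an event of vanishing probability.

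The variables $U_j-\rho V_j$ are independent of the selection, so their selected values are $O_p(1)$. If a relevant IV is selected, it follows that $\sqrt{S_{\hat A}}\ge|\rho|b-O_p(1)$.

**Part iii.** The $k_s$ largest relevant statistics equal $\mu^*+(1+o_p(1))\sqrt{2(1-\beta)\log k}$. The largest irrelevant statistic is $(1+o_p(1))\sqrt{2\log k}$. This proves the first claim. For every $r$, each selected IV has $|V_j|\ge X_{(k_s)}-\mu^*\to_p\infty$, so $S_{\hat A}\to_p\infty$ as in part ii. ∎
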